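\documentclass[twoside]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mov}{\mathrm{mov}}
\newcommand{\dist}{\mathrm{dist}}

\title{Keeping Consensus Weights Near-Optimal in Dynamic Networks\\ with Small Amortized Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of an average consensus protocol is governed by the spectral gap of its weight matrix, and the weights that maximize the gap depend on the whole topology. We ask how much the weights must change, when the topology changes, in order to remain nearly optimal. We consider symmetric weights on a connected undirected network whose nodes come from a set of size $n$. At each event one node may join, leave, or replace any of its links, and the degrees are unrestricted. For every fixed $\varepsilon\in(0,1]$ and large $n$, we give a deterministic online algorithm that keeps the gap within a factor $(\log n)^{O(1/\varepsilon)}$ of the current optimum, while the sum of the absolute changes of all weights is at most $n^{\varepsilon}$ per event, amortized. With other parameters the amortized change is constant and the factor is $n^{o(1)}$. Conversely, staying within any constant factor can require a polynomial change per event, even if the events are known in advance. The algorithm is centralized: our bounds concern the amount of reconfiguration, not the cost of computing it.
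\end{abstract}

\section{Introduction}\label{sec:intro}

The topology of a network is rarely fixed. Links fail, nodes move, and devices are added or switched off. A configuration that was optimized for one topology may be poor for the next, and it is then important to know whether a small correction is enough or a new global configuration is needed.

We study this question for the weights of average consensus protocols, in which every node repeatedly replaces its value by a weighted sum of the values in its neighborhood. The symmetric weights with the largest spectral gap solve the Fastest Distributed Linear Averaging (FDLA) problem of Xiao and Boyd~\cite{XB}. El Chamie, Neglia and Avrachenkov~\cite{ENA} point out that this optimum has to be recomputed after every change in the network. They propose Schatten norm minimization as a distributed substitute, and they observe that the benefit of optimizing depends on how long the network remains stable. Their guarantees are for a fixed topology.

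There are two immediate ways to follow a changing network of $n$ nodes. One can install the optimal weights after each event, which may alter the weights everywhere by a total amount of order $n$. Or one can use the Metropolis weights, which react to a link change only at its two ends, but whose gap can be smaller than the optimal one by a factor of order $n$.

In this work we show that both costs can be made subpolynomial at once. We call \emph{loss} the ratio between the optimal gap (negative weights allowed) and the gap achieved, and \emph{movement} the sum of the absolute changes of all link weights. The network is arbitrary but stays connected, and an event may change all the links of one node. Theorem~\ref{t:main} gives, for each integer $1\le k\le\sqrt{\log n}$, a deterministic online algorithm with
\[
\text{loss } (2^k\log n)^{O(k)} \text{ at all times},\qquad
\text{amortized movement } O(k\,8^k n^{3/k}\log n) \text{ per event}.
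\]
In particular, a polylogarithmic loss is compatible with movement $n^{\varepsilon}$. After rescaling, a loss $n^{o(1)}$ is compatible with constant movement. Theorem~\ref{t:lower} shows that some growth of the loss is necessary: for a constant loss $\alpha$, some sequences of link changes force a movement $n^{\Omega(1/\alpha)}$ per event. Unlike the method of~\cite{ENA}, our algorithm uses the whole current topology.

The difficulty is that the links of a node compete for a total weight of one. The center of a star can give a large weight to any one of its links, but not to all of them, and a distant event may change which link matters. Our main tool (Lemma~\ref{l:hubs}) shows that this conflict can be confined to few nodes. Given any set of terminals, after a much smaller set of hubs is put aside, one fixed choice of weights serves all the traffic between the terminals, up to a controlled factor. Iterating this statement produces a \emph{backbone}, on top of which new needs can be met by adding very little weight.

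Section~\ref{sec:pf} formulates the problem and Section~\ref{sec:rw} discusses related work. Section~\ref{sec:bb} studies a fixed graph and introduces backbones. Section~\ref{sec:off} constructs slowly varying weights when the events are known in advance, and Section~\ref{sec:on} removes this knowledge. Section~\ref{sec:lb} proves the lower bound and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:pf}

Let $V$ be a known set of $n\ge4$ nodes. A \emph{network} is a connected undirected graph $G$ on a set $V_G\subseteq V$ of at least two nodes. We write $\log$ for the base $2$ logarithm. The letter $c$ denotes positive absolute constants that may change from line to line.

A \emph{weight vector} $\w$ has one real entry $w_{uv}$ for each unordered pair of nodes, and $L_\w$ is its weighted Laplacian. An \emph{embedding} is a map $g$ from $V$ to a Euclidean space of any finite dimension. For $\nu\in\mathbb{R}_{\ge0}^V$ we write
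\[
\En_\w(g)=\sum_{\{u,v\}}w_{uv}\|g(u)-g(v)\|^2,\quad
\Var_G(g)=\min_a\sum_{v\in V_G}\|g(v)-a\|^2,\quad
\|g\|_\nu^2=\sum_v\nu_v\|g(v)\|^2 .
\]
Paths are simple. Given node lengths $\rho\in\mathbb{R}_{\ge0}^V$, the length of a path $P$ is
\[
\ell_\rho(P)=\sum_{uv\text{ link of }P}(\rho_u+\rho_v),
\]
and $\|\rho\|$ is the Euclidean norm. The indicator vector of $U\subseteq V$ is $\one_U$.

\subsection{Fastest Consensus}

A weight vector supported on the links of a network $G$ defines the consensus matrix $W=\Id-L_\w$ on $V_G$. Its spectral gap is
\[
\gamma(\w)=1-\bigl\|W-\one\one^T/|V_G|\bigr\|_2 .
\]
The protocol converges to the average for all initial values exactly when $\gamma(\w)>0$. The FDLA value $\gamma^*(G)$ is the maximum of $\gamma(\w)$, with no sign constraint on $\w$.

For any graph $G$, connected or not, let $\F(G)$ be the set of nonnegative weight vectors supported on its links with $\sum_u w_{uv}\le1$ at every node $v$. For a network $G$ and $\w\in\F(G)$, let $\lambda(\w)$ be the largest number such that $\lambda(\w)\Var_G\le\En_\w$, and let $\lambda^*(G)$ be its maximum over $\F(G)$. Since $0\preceq L_\w\preceq2\,\Id$, we have
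\begin{equation}\label{e:scale}
\gamma(s\w)=s\lambda(\w)\quad\text{for }0\le s\le\tfrac12,\qquad\text{and}\qquad n^{-3}\le\lambda^*(G)\le2 .
\end{equation}
The lower bound follows by giving weight $1/n$ to every link and applying the Cauchy--Schwarz inequality along a path.

\subsection{Dynamic Networks}

Two networks $G,G'$ differ by an \emph{event at $v$} if $G-v=G'-v$. This covers the insertion or failure of a link and the arrival, departure or displacement of a node. An \emph{evolution} is a sequence of networks $G_1,\dots,G_T$ in which consecutive terms differ by an event. The first network is arbitrary. The \emph{movement} of a sequence of weight vectors is
\[
\mov(\w)=\sum_{t=1}^T\|\w_t-\w_{t-1}\|_1,\qquad \w_0=0 .
\]
The sequence has \emph{loss at most $\alpha$} if, for every $t$, $\w_t$ is supported on the links of $G_t$ and $\gamma(\w_t)\ge\gamma^*(G_t)/\alpha$. An algorithm is \emph{online} if $\w_t$ depends only on $G_1,\dots,G_t$.

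\subsection{Standard Tools}

We use three known facts.
\begin{itemize}
\item[(D)] \emph{Linear programming duality.} For numbers $a_{uv}\ge0$ on the links of $G$ and $B\ge0$, the maximum of $\sum z_{uv}a_{uv}$ over $\z\in\F(G)$ with $\|\z\|_1\le B$ equals the minimum of $\|y\|_1+B\theta$ over $y\in\mathbb{R}_{\ge0}^V$ and $\theta\ge0$ such that $a_{uv}\le y_u+y_v+\theta$ on all links. Without the constraint on $\|\z\|_1$, the same holds with $\theta=0$.

\item[(M)] \emph{Minimax.} Let $\mathcal{Z}$ be a compact convex set of weight vectors, and let $S$ be a quadratic form on $\mathbb{R}^V$, extended to embeddings by summing over coordinates. If for every embedding $g$ some $\z\in\mathcal{Z}$ satisfies $S(g)\le\En_\z(g)$, then one $\z\in\mathcal{Z}$ satisfies it for all $g$. Indeed, $\En_\z(g)-S(g)$ is affine in $\z$ and linear in the Gram matrix of $g$, which may be normalized to have trace one.

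\item[(E)] \emph{The extension theorem of Johnson and Lindenstrauss}~\cite{JL}. A Lipschitz map from at most $n$ points of a metric space to a Euclidean space extends to the whole metric space, with its Lipschitz constant multiplied by at most $c\sqrt{\log n}$.
\end{itemize}

\section{Related Work}\label{sec:rw}

The FDLA problem~\cite{XB} and its nonnegative version, the fastest mixing Markov chain problem~\cite{BDX}, are semidefinite programs. Their geometry has been studied mainly in the nonnegative case. Roch~\cite{Roch} bounded the optimum using the dual program, which involves an embedding and node variables. Olesker-Taylor and Zanetti~\cite{OZ}, Jain, Pham and Vuong~\cite{JPV}, and Kwok, Lau and Tung~\cite{KLT} related it to vertex expansion by randomly projecting that embedding, a device that we use in Lemma~\ref{l:signed}. Two cliques joined by a perfect matching, an example discussed in~\cite{OZ}, show that weights based on degrees can lose a factor of order $n$. These works, like~\cite{ENA}, treat a fixed graph.

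In the theory of dynamic algorithms the movement is called recourse. Spanners and spectral sparsifiers can be maintained with small recourse~\cite{BSS,ADKKP}, but they approximate a given graph and impose no budget at each node. The closest result to ours is that of Bhattacharya, Buchbinder, Levin and Saranurak~\cite{BBLS}. For changing packing and covering constraints, and with a constant amount of slack, their entropic projections move at most a logarithmic factor more than the best sequence chosen in hindsight. The algorithm of Section~\ref{sec:on} and Lemma~\ref{l:online} are an adaptation of their method. Such a comparison does not say whether any sequence with small movement exists, and that is what we prove. To our knowledge, no earlier result makes both the loss and the movement subpolynomial on general networks. A lower bound of the same shape as Theorem~\ref{t:lower} is known for load balancing~\cite{KLS}.

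Several ingredients of the proof have precedents. Reducing a graph to the nodes that change in nested time windows is standard in offline dynamic algorithms~\cite{Epp,CGHPS}. Node lengths of small Euclidean norm come from vertex extremal length~\cite{Sch}. Bounding the distance between transition kernels by an entropy is a familiar method for random walks~\cite{BDKY}. The doubling in Lemma~\ref{l:hier} resembles the analysis of the emulators of Thorup and Zwick~\cite{TZ}. Other hierarchical decompositions for flows with node capacities are developed in~\cite{HLSW}.

\section{Backbones}\label{sec:bb}

We prepare the result with three lemmas on a fixed graph. The first allows us to work only with nonnegative weights.

\begin{lemma}\label{l:signed}
Every network satisfies $\gamma^*(G)\le c\log^2n\cdot\lambda^*(G)$.
\end{lemma}

\begin{proof}
Let $\w$ attain $\gamma^*(G)$ and let $L=L_\w$, so that $0\preceq L\preceq2\,\Id$. Let $\Lambda$ be the least constant such that $f^TLf\le\Lambda\|\rho\|^2$ whenever $f\in\mathbb{R}^V$ and $\rho\ge0$ satisfy $|f(u)-f(v)|\le\rho_u+\rho_v$ on all links. It is finite, and we first show that $\Lambda\le c\log n$.

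Take such a pair with $\|\rho\|=1$. A dyadic partition of unity gives a smooth function $\psi$, supported in $\frac12\le|x|\le2$, with $x^2=\sum_{j\in\mathbb{Z}}4^j\psi(2^{-j}x)$. Then
\[
f^TLf=-\tfrac12\sum_j4^j\Sigma_j,\qquad \Sigma_j=\sum_{u,v}L_{uv}\,\psi\bigl(2^{-j}(f(u)-f(v))\bigr).
\]
Each nonzero term of $\Sigma_j$ has $u$ or $v$ in $A_j=\{v:\rho_v\ge2^{j-2}\}$, so we may multiply it by $\one_{A_j}(u)+\one_{A_j}(v)-\one_{A_j}(u)\one_{A_j}(v)$. Write $\psi(x)=\int\hat\psi(s)e^{isx}\,ds$, where $\hat\psi$ decays rapidly, and put $\chi_s(v)=\exp(is2^{-j}f(v))$. We obtain
\[
|\Sigma_j|\le\int|\hat\psi(s)|\Bigl(2\sqrt{|A_j|}\,\|L\chi_s\|+2|A_j|\Bigr)ds .
\]
The definition of $\Lambda$, applied to the real and imaginary parts of $\chi_s$, gives $\|L\chi_s\|^2\le2\chi_s^*L\chi_s\le4\Lambda s^24^{-j}$. Hence
\[
f^TLf\le c\sum_j4^j|A_j|+c\sqrt\Lambda\sum_j2^j\sqrt{|A_j|}.
\]
The first sum is at most $c\|\rho\|^2=c$. In the second, the terms with $2^j\le n^{-1/2}$ add up to at most $2$ and those with $j>2$ vanish. By Cauchy--Schwarz the others add up to at most $c\sqrt{\log n}$. Thus $\Lambda\le c+c\sqrt{\Lambda\log n}$, and $\Lambda\le c\log n$.

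Now let $g$ be an embedding. Take $y$ from (D), with $\|g(u)-g(v)\|^2\le y_u+y_v$ on links and $\|y\|_1=\max_{\z\in\F(G)}\En_\z(g)$. Let $f$ be the inner product of $g$ with a standard Gaussian vector. Then $|f(u)-f(v)|\le\zeta(\sqrt{y_u}+\sqrt{y_v})$ on links, where $\zeta$ is the largest modulus of at most $n^2$ standard Gaussian variables. Therefore
\[
\En_\w(g)=\mathbb{E}[f^TLf]\le\Lambda\,\mathbb{E}[\zeta^2]\,\|y\|_1\le c\log^2n\,\|y\|_1 .
\]
By (M), some $\z\in\F(G)$ satisfies $\gamma^*(G)\Var_G\le\En_\w\le c\log^2n\,\En_\z$.
\end{proof}

The next lemma is the central step. Its weights $\w$ and its hubs $U'$ are chosen before the embedding.

\begin{lemma}\label{l:hubs}
Let $G$ be any graph on $V$, let $U\subseteq V$ and let $K\ge1$. There exist $\w\in\F(G)$ and $U'\subseteq V$ with $|U'|\le|U|/K$ such that the following holds. For every embedding $g$ there are node lengths $\rho$ with $\|\rho\|^2\le cK\log n\,\En_\w(g)$ and
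\[
\|g(a)-g(b)\|\le\ell_\rho(P)
\]
for every path $P$ in $G-U'$ whose ends $a,b$ belong to $U$.
\end{lemma}

\begin{proof}
We may assume that $U\ne\emptyset$. Put $D=64K\ln n$.

\emph{A fixed point.} For $(\w,y)\in\Omega=\F(G)\times[0,2]^V$ define
\[
m=\one_U+y+\tfrac1n\one,\qquad M=\mathrm{diag}(m),\qquad H=(DL_\w+M)^{-1}M .
\]
The matrix $DL_\w+M$ is positive definite with nonpositive off-diagonal entries. So $H_{vj}>0$ when $v$ and $j$ are in the same component of the support of $\w$, and $H_{vj}=0$ otherwise. Moreover $H\one=\one$ and $MH$ is symmetric. Define the pseudometric $\delta$ by
\[
\delta(u,v)^2=\sum_j\bigl(\sqrt{H_{uj}}-\sqrt{H_{vj}}\bigr)^2\le2 .
\]
Map $(\w,y)$ to the set of all $(\w',y')\in\Omega$ such that $\delta(u,v)^2\le y'_u+y'_v$ on all links and $\|y'\|_1\le\sum w'_{uv}\delta(u,v)^2$. This set is convex, and it is nonempty by (D). The map has a closed graph because $H$ is continuous on $\Omega$. By Kakutani's theorem there is a pair $(\w,y)$, fixed from now on, such that
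\begin{equation}\label{e:fix}
\delta(u,v)^2\le y_u+y_v\ \text{ on all links of }G,\qquad \|y\|_1\le\sum_{\{u,v\}}w_{uv}\delta(u,v)^2 .
\end{equation}

\emph{There are few hubs.} The $j$-th column $h$ of $H$ satisfies $DL_\w h=M(\one_{\{j\}}-h)$. Take the inner product with $\ln h$ on the component of $j$. With the sums restricted to that component,
\[
D\sum_{\{u,v\}}w_{uv}(h_u-h_v)(\ln h_u-\ln h_v)=m_j\ln h_j-\sum_vm_vh_v\ln h_v\le-\sum_vm_vH_{vj}\ln H_{vj}.
\]
We have $(s-t)(\ln s-\ln t)\ge4(\sqrt s-\sqrt t)^2$ for $s,t>0$, and each row of $H$ has entropy at most $\ln n$. Summing over $j$ and using \eqref{e:fix},
\[
\|y\|_1\le\frac{\|m\|_1\ln n}{4D}\le\frac{2|U|+\|y\|_1}{256K}.
\]
It follows that $\|y\|_1\le|U|/(64K)$. The set $U'=\{v:y_v>1/64\}$ therefore has at most $|U|/K$ elements.

\emph{The node lengths.} Given $g$, define $\sigma_v\ge0$ by $\sigma_v^2=\sum_jH_{vj}\|g(j)-g(v)\|^2$. For a scalar $f$, the minimum over $\phi$ of $D\En_\w(\phi)+\|\phi-f\|_m^2$ is $f^T(M-MH)f$. The choice $\phi=f$ shows that $M-MH\preceq DL_\w$. Since $M-MH$ is the Laplacian with weights $m_vH_{vj}$,
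\[
\sum_vm_v\sigma_v^2\le2D\,\En_\w(g).
\]
Thus $\rho_v=34\sqrt{m_v}\,\sigma_v$ has the required norm.

If $\delta(u,v)\le1$, then $\sum_j\sqrt{H_{uj}H_{vj}}\ge\frac12$. The triangle and Cauchy--Schwarz inequalities then give
\begin{equation}\label{e:close}
\|g(u)-g(v)\|\le2\sum_j\sqrt{H_{uj}H_{vj}}\bigl(\|g(u)-g(j)\|+\|g(j)-g(v)\|\bigr)\le2(\sigma_u+\sigma_v).
\end{equation}

Let $P$ be a path in $G-U'$ with distinct ends $a,b\in U$. All its nodes have $\sqrt{y_v}\le\frac18$. Cut its sequence of nodes greedily into blocks in which the sum of $\sqrt{y_v}$ lies in $[\frac18,\frac14)$, followed by a possibly empty remainder with sum below $\frac18$. Mark $a$, $b$, and a node of smallest $\sigma_v$ in each block. The sum of $\sqrt{y_v}$ from one marked node to the next, ends included, is less than $\frac12$. By \eqref{e:fix} their $\delta$-distance is at most $1$, so \eqref{e:close} applies. The smallest $\sigma_v$ in a block is at most $8$ times the sum of $\sqrt{y_v}\,\sigma_v$ over the block. As $m\ge y$ and $m_a,m_b\ge1$, we conclude that
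\[
\|g(a)-g(b)\|\le2\sigma_a+2\sigma_b+32\sum_{v\in P}\sqrt{y_v}\,\sigma_v\le\sum_{v\in P}\rho_v\le\ell_\rho(P).\qedhere
\]
\end{proof}

To treat paths with arbitrary ends, we allow a few exceptional links. Let $\q\ge0$ be a weight vector and let $U\subseteq V$. We say that $(\q,U)$ is a \emph{$(C,\kappa)$-backbone} of a graph $G$ on $V$ if for every embedding $g$ there are node lengths $\rho$ with $\|\rho\|^2\le C\,\En_\q(g)$ and with the following property. Every path $P$ in $G-U$, with ends $a$ and $b$, contains a set $R$ of at most $\kappa$ links such that
\begin{equation}\label{e:bb}
\|g(a)-g(b)\|\le\ell_\rho(P)+\sum_{uv\in R}\|g(u)-g(v)\| .
\end{equation}
For example, $(0,V)$ is a $(1,0)$-backbone of every graph.

A backbone can imitate any other feasible weights, as seen from given terminals. The weight that must be added depends on the total mass of the terminals and not on the size of the graph.

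\begin{lemma}\label{l:sim}
Let $(\q,U)$ be a $(C,\kappa)$-backbone of $G$ with $C\ge1$. Let $\x\in\F(G)$ and $\nu\ge\one_U$. There exists $\z\in\F(G)$ with $\|\z\|_1\le(\kappa+2)^2\|\nu\|_1$ such that for every embedding $g$
\[
\min_{\tilde g}\bigl(\En_\x(\tilde g)+\|\tilde g-g\|_\nu^2\bigr)\le c\,C\log n\;\En_{\q+\z}(g).
\]
\end{lemma}

\begin{proof}
The left side is a quadratic form $S(g)$. Put $B=(\kappa+2)^2\|\nu\|_1$. Fix $g$, and let $(y,\theta)$ be optimal in (D) for $a_{uv}=\|g(u)-g(v)\|^2$. By (M) and $C\ge1$, it is enough to prove that
\begin{equation}\label{e:sim}
S(g)\le c\log n\,\bigl(C\En_\q(g)+\|y\|_1+B\theta\bigr).
\end{equation}
Let $\rho$ be the node lengths that the backbone provides for $g$, and set
\[
\tau=(\kappa+2)\sqrt\theta,\qquad\rho'=\rho+\sqrt y+\tau\one_U .
\]
Then $\tau^2\|\nu\|_1=B\theta$ and $\|\rho'\|^2\le3(C\En_\q(g)+\|y\|_1+B\theta)$.

Let $P$ be a path in $G$ with distinct ends $a,b$ and with $j$ nodes in $U$. It consists of at most $2j$ links that meet $U$ and at most $j+1$ paths in $G-U$. Apply \eqref{e:bb} to the latter. On the links that meet $U$ and on the exceptional links, use $\|g(u)-g(v)\|\le\sqrt{y_u}+\sqrt{y_v}+\sqrt\theta$. This gives
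\[
\|g(a)-g(b)\|\le\ell_{\rho+\sqrt y}(P)+(j+1)\tau\le\ell_{\rho'}(P)+\tau .
\]
So, within each component of $G$, we have $\|g(a)-g(b)\|\le\dist(a,b)+\tau$, where $\dist$ is the shortest path pseudometric of $\ell_{\rho'}$.

In each component choose a maximal set of nodes whose pairwise distances exceed $\tau$. On this set $g$ is $2$-Lipschitz. After identifying nodes at distance zero, (E) extends this restriction to a map $\tilde g$ on the component with Lipschitz constant at most $c\sqrt{\log n}$. Every node $v$ is within distance $\tau$ of a chosen node, so $\|\tilde g(v)-g(v)\|\le c\sqrt{\log n}\,\tau$. Therefore
\[
\|\tilde g-g\|_\nu^2\le c\log n\,B\theta,\qquad
\En_\x(\tilde g)\le c\log n\sum_{\{u,v\}}x_{uv}(\rho'_u+\rho'_v)^2\le2c\log n\,\|\rho'\|^2 ,
\]
which proves \eqref{e:sim}.
\end{proof}

\section{Slowly Varying Weights}\label{sec:off}

In this section the whole evolution $G_1,\dots,G_T$ is known. Fix an integer $k\ge1$ and put
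\[
K=2^k,\qquad r=\lceil(\log n)/k^2\rceil,\qquad\omega=K^r,\qquad T_i=\omega^{k-i}\quad(0\le i\le k).
\]
Note that $n\le\omega^k$ and $\omega\le2^kn^{1/k}$.

The \emph{windows} of level $i$ are obtained by cutting $\{1,\dots,T\}$ into consecutive intervals of length $T_i$, the last one possibly shorter. Windows of different levels are regarded as distinct. A window $I$ of level $i\ge1$ lies in a unique window $I^-$ of level $i-1$, its parent. The windows of level $k$ are the single times.

Let $G_I$ be the graph on $V$ formed by the links that are present at all times of $I$. Assign to each event one node at which it takes place, and let $Z_I$ be the set of nodes assigned to the events between consecutive times of $I$. Then $|Z_I|\le T_i-1$. Every link that changes during $I$ meets $Z_I$, and every node that joins or leaves during $I$ belongs to $Z_I$.

\begin{lemma}\label{l:window}
For every window $I$ there exist $\oo_I\in\F(G_I)$ and $\nu_I\ge0$ with $\|\nu_I\|_1\le12|Z_I|$ such that
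\begin{equation}\label{e:window}
\lambda^*(G_t)\Var_{G_t}(f)\le\En_{\oo_I}(f)+\|f\|_{\nu_I}^2\qquad\text{for all }t\in I\text{ and }f\in\mathbb{R}^V .
\end{equation}
\end{lemma}

\begin{proof}
Let $s\in I$ maximize $\lambda^*(G_s)$, and let $\w\in\F(G_s)$ attain this value. Let $\oo_I$ be the restriction of $\w$ to $G_I$. The discarded links meet $Z_I$, so their total weight is at most $|Z_I|$. If $d_v$ is the discarded weight at $v$, then $\|d\|_1\le2|Z_I|$ and
\[
\lambda^*(G_s)\Var_{G_s}(f)\le\En_{\oo_I}(f)+2\|f\|_d^2 .
\]
Let $\bar f$ be the mean of $f$ on $V_{G_s}$. Since $V_{G_t}\subseteq V_{G_s}\cup Z_I$,
\[
\Var_{G_t}(f)\le\Var_{G_s}(f)+\sum_{v\in Z_I}(f(v)-\bar f)^2
\le\Var_{G_s}(f)+2\sum_{v\in Z_I}f(v)^2+\frac{2|Z_I|}{|V_{G_s}|}\sum_{v\in V_{G_s}}f(v)^2 .
\]
As $\lambda^*(G_t)\le\lambda^*(G_s)\le2$, we can take $\nu_I=2d+4\,\one_{Z_I}+4|Z_I|\,\one_{V_{G_s}}/|V_{G_s}|$.
\end{proof}

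We give the windows of level $0$ a common formal parent, of level $-1$, for which
\[
\oo=\q=0,\qquad\nu=2\cdot\one,\qquad U=V,\qquad Z=\emptyset .
\]
It satisfies \eqref{e:window} at all times. For a window $I$, let $\x_I\in\F(G_I)$ be the sum of $\oo_J/(k+1)$ over $J=I$ and the ancestors $J$ of $I$.

\begin{lemma}\label{l:hier}
Let $\Gamma=c_0K\log^3n$, where $c_0$ is a sufficiently large absolute constant. There exist $\z_I\in\F(G_I)$ and $U_I\subseteq V$ such that, with $\q_I=\q_{I^-}+\z_I$, every window $I$ of level $i$ satisfies:
\begin{enumerate}
\item[(a)] $(\q_I,U_I)$ is a $(\Gamma^{i+1},\,2^{r(i+1)+1}-2)$-backbone of $G_I$, and $|U_I|\le(i+1)T_i$;
\item[(b)] $\|\z_I\|_1\le c\,k\,\omega^3\,T_i$;
\item[(c)] for every $f\in\mathbb{R}^V$ there is $f_I\in\mathbb{R}^V$ with
$\En_{\x_I}(f_I)+\|f_I-f\|^2_{\nu_I+\nu_{I^-}}\le\Gamma^{i+1}\En_{\q_I}(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
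We use induction on $i$. Put $X_0=U_{I^-}\cup Z_{I^-}$ and $\kappa_0=2^{ri+1}-2$. Then $(\q_{I^-},X_0)$ is a $(\Gamma^i,\kappa_0)$-backbone of $G_I$. For $i=0$ this holds because $X_0=V$. For $i\ge1$ it follows from (a) for the parent, since $G_I-X_0=G_{I^-}-X_0$. In both cases $|X_0|\le(i+1)\omega T_i$.

For $j=1,\dots,r$, apply Lemma~\ref{l:hubs} to $G_I$ and $X_{j-1}$. This gives $\w^{(j)}\in\F(G_I)$ and a set $X_j$ with $|X_j|\le|X_{j-1}|/K$. Let $U_I=X_r$, so that $|U_I|\le(i+1)T_i$. The union $X$ of $X_0,\dots,X_r$ has at most $2|X_0|$ elements.

Let $\z_I$ be given by Lemma~\ref{l:sim} for the backbone $(\q_{I^-},X_0)$ and
\[
\x=\frac1{r+1}\Bigl(\x_I+\sum_{j=1}^r\w^{(j)}\Bigr),\qquad\nu=\one_X+\nu_I+\nu_{I^-} .
\]
We have $\|\nu\|_1\le ck\omega T_i$ and $\kappa_0+2\le2\omega$, which proves (b). Since $r+1\le c\log n$, every embedding $g$ has a companion $\tilde g$ with
\begin{equation}\label{e:comp}
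\En_{\x_I}(\tilde g)+\sum_{j=1}^r\En_{\w^{(j)}}(\tilde g)+\|\tilde g-g\|_\nu^2\le c\log^2n\;\Gamma^i\,\En_{\q_I}(g).
\end{equation}
This proves (c).

It remains to prove the backbone property. Given $g$, let $\rho^{(0)}$ be the node lengths that $(\q_{I^-},X_0)$ provides for $g$. For $j\ge1$, let $\rho^{(j)}$ be those that the $j$-th application of Lemma~\ref{l:hubs} provides for $\tilde g$. Put
\[
\rho_v=\one_X(v)\,\|\tilde g(v)-g(v)\|+\max_{0\le j\le r}\rho_v^{(j)} .
\]
Bounding the square of the maximum by the sum of the squares and using \eqref{e:comp}, we get
\[
\|\rho\|^2\le cK\log^3n\;\Gamma^i\,\En_{\q_I}(g)\le\Gamma^{i+1}\En_{\q_I}(g).
\]

We claim that every path $P$ in $G_I-X_j$ satisfies \eqref{e:bb} with at most $\kappa_j=2^j(\kappa_0+2)-2$ exceptional links. This is known for $j=0$. Let $j\ge1$ and assume the claim for $j-1$. If $P$ avoids $X_{j-1}$, there is nothing to prove. Otherwise let $a'$ and $b'$ be its first and last nodes in $X_{j-1}$, and let $P'$ be the part between them. If $a'\ne b'$, then
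\[
\|g(a')-g(b')\|\le\|g(a')-\tilde g(a')\|+\ell_{\rho^{(j)}}(P')+\|\tilde g(b')-g(b')\|\le\ell_\rho(P').
\]
So $P'$ needs no exceptional link, and the same is trivially true if $a'=b'$. The parts of $P$ strictly before $a'$ and strictly after $b'$ avoid $X_{j-1}$, and each needs at most $\kappa_{j-1}$. Adding the two links that join them to $P'$ gives at most $2\kappa_{j-1}+2=\kappa_j$. The case $j=r$ of the claim completes (a).
\end{proof}

We can now combine the levels.

\begin{prop}\label{p:off}
Let $\alpha_k=4(k+2)^4\,\Gamma^{k+1}$. For every evolution there exist $\hat\w_t\in\F(G_t)$ such that
\[
\lambda(\hat\w_t)\ge\lambda^*(G_t)/\alpha_k\ \text{ for all }t,\qquad\mov(\hat\w)\le n+c\,k\,8^kn^{3/k}\,T .
\]
\end{prop}

\begin{proof}
Let $I_0,\dots,I_k$ be the windows that contain $t$, and let $I_{-1}$ be the formal parent. Define
\[
\hat\w_t=\frac{\q_{I_k}}{k+1}=\frac1{k+1}\sum_{i=0}^k\z_{I_i}\in\F(G_t).
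\]
Each $\z_I/(k+1)$ is added once and removed at most once. Level $i$ has at most $T/T_i$ full windows, to which we apply (b). It has at most one other window, for which $\|\z_I\|_1\le n/2$. Hence $\mov(\hat\w)\le n+ck\omega^3T$, as claimed.

Fix $t$ and $f\in\mathbb{R}^V$, and put $E=\Gamma^{k+1}\En_{\q_{I_k}}(f)$. Let $f_i=f_{I_i}$ be given by (c) for $0\le i\le k$, and set $f_{-1}=f$ and $f_{k+1}=0$. Then $f$ is the sum of the $k+2$ differences $d_i=f_i-f_{i+1}$, $-1\le i\le k$.

The vector $\oo_{I_i}$ is at most $(k+1)\x_J$ when $J$ is $I_i$ or a child of $I_i$, and it is zero for $i=-1$. So (c) gives
\[
\En_{\oo_{I_i}}(d_i)\le2\En_{\oo_{I_i}}(f_i)+2\En_{\oo_{I_i}}(f_{i+1})\le4(k+1)E .
\]
For $i<k$, (c) also gives
\[
\|d_i\|^2_{\nu_{I_i}}\le2\|f_i-f\|^2_{\nu_{I_i}}+2\|f_{i+1}-f\|^2_{\nu_{I_i}}\le4E,
\]
while $\nu_{I_k}=0$ because $Z_{I_k}$ is empty. By \eqref{e:window}, $\lambda^*(G_t)\Var_{G_t}(d_i)\le4(k+2)E$ for every $i$. The square root of $\Var_{G_t}$ is a seminorm, and therefore
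\[
\lambda^*(G_t)\Var_{G_t}(f)\le4(k+2)^3E\le\alpha_k\,\En_{\hat\w_t}(f).\qedhere
\]
\end{proof}

\section{An Online Algorithm for Weight Selection}\label{sec:on}

The algorithm does not construct windows or backbones. It only needs the sequence of Proposition~\ref{p:off} to exist.

\subsection{Entropic Projection}

Put $\eta=1/(2\alpha_kn^4)$ and $\p_0=0$. When $G_t$ is revealed, the algorithm performs three steps.
\begin{enumerate}
\item Compute $\beta_t=\lambda^*(G_t)/(2\alpha_k)$.
\item Let $\p_t$ be the unique solution of the following problem, where $e$ ranges over pairs of nodes:
\begin{equation}\label{e:proj}
\begin{aligned}
&\underset{\p}{\text{minimize}}&&\sum_e\Bigl((p_e+\eta)\ln\frac{p_e+\eta}{p_{t-1,e}+\eta}-p_e\Bigr)\\
&\text{subject to}&&\p\in\F(G_t),\qquad\lambda(\p)\ge\beta_t .
\end{aligned}
\end{equation}
\item Use the weights $\w_t=\p_t/2$.
\end{enumerate}
The following lemma adapts the analysis of~\cite{BBLS}.

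\begin{lemma}\label{l:online}
If $\hat\w_t\in\F(G_t)$ and $\lambda(\hat\w_t)\ge2\beta_t$ for all $t$, then $\mov(\p)\le4\ln(1+1/\eta)\,\mov(\hat\w)$.
\end{lemma}

\begin{proof}
Put $a_{t,e}=\ln(1+p_{t,e}/\eta)$. The gradient of the objective at $\p_t$ is $\xi_t=a_t-a_{t-1}$. The constraint $\lambda(\p)\ge\beta_t$ is a linear matrix inequality on the vectors of $\mathbb{R}^{V_{G_t}}$ with zero sum. The feasible point $\hat\w_t$ satisfies it strictly and the other constraints are linear, so Lagrange multipliers exist. Write the matrix multiplier as the Gram matrix of an embedding $g$, and let $y\ge0$ be the multipliers of the node constraints. On every link of $G_t$,
\[
\xi_{t,uv}\ge\|g(u)-g(v)\|^2-y_u-y_v,\qquad\text{with equality if }p_{t,uv}>0 .
\]
Put $A_t=\beta_t\Var_{G_t}(g)$. Complementary slackness gives $\En_{\p_t}(g)=A_t$ and $\langle\xi_t,\p_t\rangle=A_t-\|y\|_1$. The hypothesis gives $\langle\xi_t,\hat\w_t\rangle\ge2A_t-\|y\|_1$. Hence
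\begin{equation}\label{e:At}
A_t\le\langle\xi_t,\hat\w_t\rangle-\langle\xi_t,\p_t\rangle .
\end{equation}

If the weight of $e=uv$ increases at time $t$, then $p_{t,e}>0$ and
\[
p_{t,e}-p_{t-1,e}\le(p_{t,e}+\eta)\,\xi_{t,e}\le(p_{t,e}+\eta)\,\|g(u)-g(v)\|^2 .
\]
The total increase at time $t$ is thus at most $A_t+\eta n\Var_{G_t}(g)$. This is at most $2A_t$, because $\eta n\le\beta_t$ by \eqref{e:scale}. A nonnegative sequence that starts from zero decreases in total by no more than it increases, so $\mov(\p)\le4\sum_tA_t$.

Finally we sum \eqref{e:At} over $t$. Whether the weight of $e$ increases or decreases,
\[
p_{t,e}\,\xi_{t,e}\ge\int_{p_{t-1,e}}^{p_{t,e}}\frac{s}{s+\eta}\,ds .
\]
These integrals telescope, so $\sum_t\langle\xi_t,\p_t\rangle\ge0$. With $\hat\w_{T+1}=0$, summation by parts gives
\[
\sum_t\langle\xi_t,\hat\w_t\rangle=\sum_t\langle a_t,\hat\w_t-\hat\w_{t+1}\rangle\le\ln(1+1/\eta)\,\mov(\hat\w).
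\]
Here we used $0\le a_{t,e}\le\ln(1+1/\eta)$, and the fact that the total decrease of $\hat\w$ up to time $T+1$ equals its total increase.
\end{proof}

\subsection{Loss and Movement}

Our main result follows.

\begin{thm}\label{t:main}
There is an absolute constant $c$ such that the following holds for all $n\ge4$ and all integers $1\le k\le\sqrt{\log n}$. On every evolution $G_1,\dots,G_T$, the deterministic online algorithm above produces nonnegative weights with
\[
\gamma(\w_t)\ge\frac{\gamma^*(G_t)}{(2^k\log n)^{ck}}\ \text{ for all }t,\qquad
\mov(\w)\le c\,n\log n+R_k\,T,
\]
where $R_k=c\,k\,8^k\,n^{3/k}\log n$.
\end{thm}

\begin{proof}
By \eqref{e:scale} and Lemma~\ref{l:signed}, $\gamma(\w_t)\ge\beta_t/2\ge\gamma^*(G_t)/(c\,\alpha_k\log^2n)$, and the denominator is $(2^k\log n)^{O(k)}$. Since $k\le\sqrt{\log n}$, we have $\ln(1+1/\eta)\le c\log n$. The bound on the movement follows by applying Lemma~\ref{l:online} to the sequence of Proposition~\ref{p:off}.
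\end{proof}

\noindent{\bf Remark:} For fixed $\varepsilon\in(0,1]$ and large $n$, the choice $k=\lceil4/\varepsilon\rceil$ gives loss $(\log n)^{O(1/\varepsilon)}$ and $R_k\le n^\varepsilon$. The choice $k=\lfloor(\log n)^{1/3}\rfloor$ makes both the loss and $R_k$ at most $2^{O((\log n)^{2/3})}$. If we then divide all weights by $R_k$, the loss keeps this form by \eqref{e:scale}, and the total movement is at most $n+T$. Since the algorithm is deterministic, the events may be chosen by an adversary who sees the weights.

\medskip
The term $cn\log n$ can be removed by choosing the initial weights well. In particular, every network has near-optimal weights that can be repaired cheaply after any one event.

\begin{prop}\label{p:start}
Let $n$ and $k$ be as in Theorem~\ref{t:main}. For every network $G$ there is a vector $\p\in\F(G)$ with $\lambda(\p)\ge\lambda^*(G)/(2\alpha_k)$ such that the algorithm, started from $\p$ at $G$, moves the weights by at most $3R_kT$ during any $T$ further events, for every $T\ge1$.
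\end{prop}

\begin{proof}
Consider the vectors $\p$ that the algorithm can hold at the end of an evolution that ends at $G$. Suppose that none of them has the stated property. Then from each of them some $T\ge1$ events cause a movement larger than $3R_kT$. Undoing these events in reverse order returns to $G$ and leaves the algorithm with another such vector. Repeating this produces arbitrarily long evolutions with movement at least $3R_k/2$ per event, which contradicts Theorem~\ref{t:main}.
\end{proof}

\subsection{Complexity of the Algorithm}

Each event requires one semidefinite program, for $\lambda^*(G_t)$, and the convex program \eqref{e:proj}. Both have $O(n^2)$ variables and one matrix inequality of order at most $n$. Our analysis assumes that they are solved exactly by a unit that knows $G_t$. We claim no bound on the number of messages, nor on the number of links over which the movement is spread.

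\section{A Lower Bound on the Movement}\label{sec:lb}

We now show that a bounded loss is incompatible with subpolynomial movement. In the example, a few link changes turn the main direction of traffic throughout a large grid.

\begin{thm}\label{t:lower}
Let $\alpha\ge1$, $d=\lceil352\alpha\rceil$ and $n\ge3\cdot2^d$. There are arbitrarily long evolutions $G_1,\dots,G_T$, in which each event inserts or deletes one link, such that every sequence of real weight vectors with loss at most $\alpha$ satisfies
\[
\mov(\w)\ge\frac{n^{1/d}}{16d^2}\,T .
\]
\end{thm}

\begin{proof}
Put $h=\lfloor(n/3)^{1/d}\rfloor$ and $N=h^d$. Then $h\ge2$ and $h\ge n^{1/d}/4$. Take the grid $Q=\{1,\dots,h\}^d$ and two cliques $A$ and $B$ of $N$ nodes each. The network $G^{(i)}$ is obtained by matching the face $\{x_i=1\}$ into $A$ and the face $\{x_i=h\}$ into $B$.

We first bound $\gamma^*(G^{(i)})$ from below. Give weight $1/2$ to the matching links and to the grid links in direction $i$, and weight $1/(2N)$ to the clique links. This vector belongs to $\F(G^{(i)})$. Let $f$ have energy $E$, and let $a$ and $b$ be its means on $A$ and $B$. The energy inside a clique is half the sum of the squared deviations from its mean.

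Each of the $N/h$ lines in direction $i$, together with its two matched nodes, gives a chain of $h+3$ differences leading from $a$ to $b$. Let $e_j$ be the sum of their squares for line $j$, so that $\sum_je_j\le2E$. Both $(a-b)^2$ and $(f(v)-a)^2$, for $v$ on line $j$, are at most $(h+3)e_j$. Hence
\[
\sum_v(f(v)-a)^2\le2E+\sum_{v\in Q}(f(v)-a)^2+N(a-b)^2\le\bigl(2+4h(h+3)\bigr)E\le11h^2E .
\]
By \eqref{e:scale}, $\gamma^*(G^{(i)})\ge1/(22h^2)$.

Now let $\w$ have loss at most $\alpha$ on $G^{(i)}$, and let $s_j(\w)$ be the sum of its weights on the grid links in direction $j$. The function equal to $x_i$ on $Q$, to $1$ on $A$ and to $h$ on $B$ has energy $s_i(\w)$ and variance at least $Nh^2/8$. Therefore
\[
s_i(\w)\ge\frac{N}{176\alpha}\ge\frac{2N}d .
\]
On the other hand, $\|W\|_2\le1$ gives
\[
\sum_{j=1}^ds_j(\w)=\frac12\Bigl(\one_Q^TW\one_Q-\sum_{v\in Q}W_{vv}\Bigr)\le N .
\]

Let the evolution visit $G^{(1)},\dots,G^{(d)}$ cyclically. Each transition first inserts the new matching links and then deletes the old ones, so the network stays connected. Repeated links are avoided by matching different faces to disjoint sets of links, which is possible because $N\ge d$: fix a bijection from $Q$ to each clique, and compose it with the $i$-th power of a cyclic permutation of the clique for direction $i$. One period then consists of $4dN/h$ events.

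At the visit to $G^{(1)}$, some direction $j$ has $s_j\le N/d$. At the visit to $G^{(j)}$ in the same period, $s_j\ge2N/d$. Each period thus forces a movement of at least $N/d$, which is $h/(4d^2)$ per event. It remains to let $T$ be any multiple of the period.
\end{proof}

In particular, a polylogarithmic amortized movement requires a loss $\Omega(\log n/\log\log n)$.

\section{Conclusion}\label{sec:conc}

We have shown that near-optimal consensus weights need only small corrections, in an amortized sense, as a connected network changes one node at a time. An online algorithm achieves a polylogarithmic loss with movement $n^\varepsilon$ per event, or a loss $n^{o(1)}$ with constant movement, whereas a constant loss can force polynomial movement. We do not know whether the loss and the movement can both be polylogarithmic. It also remains open whether the corrections can be computed by a distributed protocol with comparably little communication.

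\end{document}
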